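# Exact Budgeted Planning under Uncertain Dynamics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A Budgeted Markov Decision Process (BMDP) asks for the best expected reward whose expected cost stays below an adjustable budget. With finitely many states and known dynamics, this is a linear program. We prove that the exact problem becomes undecidable once the budget must survive an arbitrarily small error in the dynamics. The result concerns finite discounted models, a single budget, and randomised history-dependent policies, and it holds in two settings.

In the first, the discount is any fixed rational in $(1/2,1)$ and the reward is nominal. The cost faces an adaptive adversary in a total-variation, Kullback–Leibler, $\chi^2$ or contamination ball of any positive radius. In the second, the discount is any fixed rational in $(0,1)$. Both signals are evaluated in the worst case over arbitrarily narrow probability intervals, or over just two kernels. It follows that quantitative reachability in MDPs with two environments is undecidable.

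For rational discounts in $(1/2,1)$, we also study the Budgeted Bellman Optimality operator of Carrara et al. (2019). No algorithm can compare its fixed point with a threshold. When total costs may exceed the largest admissible budget, no algorithm can decide whether Budgeted Value Iteration converges, or whether a fixed point exists. For that fixed point and for the first setting, approximating the value to a precision given in binary is PSPACE-hard.

## 1 Introduction

A finite Constrained Markov Decision Process has states $\mathcal S$, actions $\mathcal A$, a kernel $P$, a reward $R_r$, a cost $R_c$ and a discount $\gamma$. Write $G_r=\sum_t\gamma^tR_r(s_t,a_t)$ and $G_c=\sum_t\gamma^tR_c(s_t,a_t)$. The objective is

$$\max_\pi\ \mathbb E^\pi_P[G_r]\quad\text{s.t.}\quad \mathbb E^\pi_P[G_c]\le\beta, \tag{1}$$

and linear programming solves it in polynomial time (Altman, 1999). A BMDP (Boutilier and Lu, 2016) asks for a solution at every initial state and every budget $\beta$.

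Carrara et al. (2019) set out to solve BMDPs whose dynamics are unknown. Their policies announce the next budget before seeing the next state, which yields a Bellman operator that can be estimated from single transitions. They showed that this operator is not a contraction, and left open whether its iteration converges. They also reported that a learned policy overspent its budget in a driving task.

A standard protection against overspending is to impose the budget for every kernel close to the estimated one. This gives the Robust Constrained MDP (Russel et al., 2020; Wang et al., 2022; Ganguly and Ghosh, 2025). Robustness alone is handled by dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005), and a budget alone by (1). For the combination, the strongest lower bound we know of is NP-hardness, proved with many constraints (Kitamura et al., 2026).

We show that neither the convergence question nor the exact robust problem has an algorithmic answer. First, for rational $\gamma\in(1/2,1)$, we prove undecidability for the fixed point of the budgeted operator. If costs may exceed the budget range, its convergence is undecidable too (Section 2). Second, we prove that robust planning with one budget is undecidable over history-dependent policies, in the two settings of the abstract (Section 3). This also settles the exact quantitative problem for the two-environment MDPs of Raskin and Sankur (2014). Finally, we show that high-precision approximation is PSPACE-hard for the fixed point and for the first setting (Section 4). All proofs are in Appendix A.

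## 2 Budgeted Dynamic Programming

All models are finite and have rational data. Action sets may depend on the state, since duplicating actions makes them equal. The admissible budgets are $\mathcal B=[0,1]$.

A budgeted action is a pair $(a,b)$, where $b\in\mathcal B$ is the budget handed to the next state. Let $Q(s,a,b)=(Q_r,Q_c)$ be bounded. Its *greedy value* $\mathcal GQ(s,\beta)$ is the point of the convex hull of $\{Q(s,a,b)\}_{a,b}$ with the largest reward among those of cost at most $\beta$. Ties go to the smallest cost.

**Definition 1 (Budgeted Bellman Optimality operator; Carrara et al., 2019).**

$$\mathcal TQ(s,a,b)=\big(R_r(s,a),R_c(s,a)\big)+\gamma\sum_{s'}P(s'|s,a)\,\mathcal GQ(s',b).$$

*Budgeted Value Iteration* is the sequence $Q_0=0$, $Q_{k+1}=\mathcal TQ_k$. A *fixed point* is a bounded $Q$ for which $\mathcal GQ$ exists and $\mathcal TQ=Q$.

The original $Q$ also takes the current budget as an argument. We omit it because $\mathcal TQ$ does not depend on it.

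**Theorem 1 (Undecidability of the fixed point).** *Fix a rational $\gamma\in(1/2,1)$. Consider finite BMDPs promised to have costs in $[0,1-\gamma]$ and a unique fixed point $Q_\infty$, with $\|Q_k-Q_\infty\|_\infty=O(\gamma^k)$. Given such a BMDP, a state $u$ and a rational $v$, it is undecidable whether*

$$W_{\mathcal T}:=(\mathcal GQ_\infty)_r(u,1/2)>v.$$

**Remark 1 (The budget as a blind plan).** Every successor receives the same budget. In our construction, the digits of that budget spell a word. Strictly diminishing returns make it unprofitable to randomise over words. The agent therefore follows one word whichever states it visits, and a fully observed process behaves like a probabilistic automaton.

**Theorem 2 (Undecidability of convergence).** *Fix a rational $\gamma\in(1/2,1)$. Consider finite BMDPs with nonnegative costs and a zero-cost action in every state, whose total cost may exceed $1$. No algorithm distinguishes the following two cases:*

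1. *Budgeted Value Iteration converges uniformly to a fixed point of $\mathcal T$.*
2. *$\mathcal T$ has no fixed point, and Budgeted Value Iteration does not converge, even pointwise.*

**Remark 2 (Relation to the optimality equation).** Theorem 1 of Carrara et al. (2019) states that the optimal action-value function is a fixed point of $\mathcal T$. Case 2 occurs, so that statement needs further assumptions. Even a unique fixed point can differ from the optimum of (1), since the latter can be computed exactly.

## 3 Budgets under Uncertain Dynamics

One might hope to escape Theorem 1 by changing the operator. We now show that the difficulty remains when the policy is unrestricted, provided that the budget must be robust. From here on, policies are randomised and may depend on the whole history of states and actions.

### 3.1 Any amount of ambiguity

**Definition 2 (Ambiguity rule).** An ambiguity rule assigns to each rational distribution $P$ on a finite set a set $\mathcal U(P)$ of distributions on that set. It is *nondegenerate* if one can compute in polynomial time a rational $\eta\in(0,1]$ such that

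$$(1-\eta)P+\eta\mathbf 1_s\in\mathcal U(P)\qquad\text{whenever }P(s)>0,$$

where $\mathbf 1_s$ is the point mass at $s$.

Total-variation, $\ell_\infty$, Kullback–Leibler, $\chi^2$ and contamination balls of any fixed positive radius are nondegenerate, whether or not they are restricted to the support of $P$. For a radius of at least $r$, with $r\in(0,1]$ rational, take $\eta=r\min_{P(s)>0}P(s)$.

An *adaptive adversary* sees the history and the current action, then picks the law of the next state in $\mathcal U(P(\cdot|s,a))$. From an initial state $u$, define

$$W_{\mathcal U}=\sup\Big\{\mathbb E^\pi_P[G_r]:\ \sup_{\text{adversary}}\mathbb E^{\pi}[G_c]\le\tfrac12\Big\}.$$

Ambiguity can also be placed on whole trajectories. For a rational $\alpha\in(0,1)$, let $\mathrm{CVaR}_\alpha(X)=\sup\{\mathbb E[\xi X]:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}$, and define

$$W_\alpha=\sup\big\{\mathbb E^\pi_P[G_r]:\ \mathrm{CVaR}_\alpha(G_c)\le\tfrac12\big\}.$$

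**Theorem 3 (One robust budget).** *Fix a rational $\gamma\in(1/2,1)$ and a nondegenerate ambiguity rule $\mathcal U$. Given a finite BMDP, a state $u$ and a rational $v$, it is undecidable whether $W_{\mathcal U}>v$. The same holds for $W_\alpha$, for each fixed rational $\alpha\in(0,1)$.*

The problem is thus polynomial at radius zero and undecidable at every positive radius. The adversary charges a first-order penalty for giving unequal budgets to different successors. When marginal rewards are nearly equal across states, this penalty outweighs the benefit, and the mechanism of Remark 1 applies again.

### 3.2 Two candidate models

Theorem 3 uses a nominal reward and an adversary that adapts. A second construction removes both features. It addresses the usual Robust Constrained MDP question: is there a policy $\pi$ with

$$\inf_{P\in\mathcal P}\mathbb E^\pi_P[G_r]\ge v\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb E^\pi_P[G_c]\le\beta\ ? \tag{2}$$

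**Theorem 4 (Robust Constrained MDPs).** *Fix rationals $\gamma,\eta\in(0,1)$. Problem (2) is undecidable in each of the following cases.*

1. *$\mathcal P$ consists of two kernels with the same support, whose entries differ by at most $\eta$.*
2. *$\mathcal P$ is $(s,a)$-rectangular. Each pair $(s,a)$ either has a known transition law, or has two successors whose probabilities range over intervals of length at most $\eta$.*

*In case 2, the result holds whether the kernel is fixed once or chosen adaptively.*

Here the computation is carried by the price of the budget, that is, its Lagrange multiplier. Each transition multiplies this price by a likelihood ratio, and its prime factorisation stores the counters of a machine.

**Corollary 1 (One hidden bit).** *Consider a finite MDP with two candidate kernels $P_1,P_2$ and a target state. The following questions are undecidable.*

1. *Given rationals $v_1,v_2$, does one policy reach the target with probability at least $v_i$ under $P_i$, for both $i$?*
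2. *Given a rational prior on the two kernels and a rational $v$, does some policy reach the target with probability at least $v$?*

## 4 Limits on a Scalable Implementation

The results above concern exact thresholds. The same mechanism also limits approximation.

**Theorem 5 (Hardness of high precision).** *Fix $\gamma$, $\mathcal U$ and $\alpha$ as in Theorem 3. Given a finite BMDP satisfying the promise of Theorem 1 and a rational $\varepsilon>0$ in binary, computing any one of $W_{\mathcal T}$, $W_{\mathcal U}$, $W_\alpha$ to within $\varepsilon$ is PSPACE-hard.*

On these instances, Budgeted Value Iteration reaches precision $\varepsilon$ after polynomially many iterations. Unless P = PSPACE, no representation of the iterates allows these iterations to be carried out and evaluated to that precision in polynomial time.

## 5 Discussion

**Robust and multi-environment models.** Kitamura et al. (2026) prove that feasibility is NP-hard under $(s,a)$-rectangular uncertainty, with a number of constraints that grows with the instance. Theorem 4 uses one constraint. Raskin and Sankur (2014) introduced multiple-environment MDPs. For quantitative reachability with two environments, they proved NP-hardness and solved a gap version. Chatterjee et al. (2025) treat the gap version for more environments. To our knowledge, the exact problem had remained open.

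**Games and hidden states.** Chen et al. (2013) prove undecidability for multi-objective stochastic games restricted to deterministic strategies. With randomisation and two objectives, stopping games are decidable (Brenguier and Forejt, 2016). Problem (2) also has two objectives, but the agent does not observe the distribution that the adversary chose. Partially observed MDPs are undecidable through probabilistic automata (Madani et al., 2003), whose hidden state keeps changing. In Corollary 1 the hidden information is a single bit that never changes.

**Risk and greedy iteration.** Piribauer and Baier (2023) prove Positivity-hardness for risk criteria on undiscounted sums. Discounted budgets are related to the open target discounted-sum problem (Boker et al., 2015; Bertrand et al., 2026), which we neither use nor resolve. Vamplew et al. (2020) exhibit failures of other greedy multi-objective methods under stochastic transitions.

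**Borrowed ideas.** Functions defined by weighted automata on the digits of their argument appear in Culik and Karhumäki (1994). Monniaux (2019) places configurations on a parabola so that convex combinations cannot imitate them. Encoding counters by prime powers is due to Minsky (1967), and checking a guess on a side branch is standard in reductions to games. Haase and Kiefer (2015) use quantified subset sum for MDPs with a cost bound.

**Scope.** Our theorems do not exclude algorithms polynomial in $1/\varepsilon$, nor sample-efficient learning. We do not know whether Theorem 3 holds for every ambiguity rule when the adversary must fix one kernel.

## 6 Conclusion

With known finite dynamics, one budget costs only a linear program. We have shown that requiring the same budget to hold under slightly different dynamics can make exact planning undecidable, even with only two candidate models. The Budgeted Bellman Optimality operator has the same computational power because it gives every successor the same budget. Guarantees for all finite instances of these problems must therefore allow an approximation error or restrict the policies.

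# Appendices

**Outline.** Section A.1 places $W_{\mathcal T}$, $W_{\mathcal U}$ and $W_\alpha$ between common bounds. Section A.2 builds the actions that read a budget. Sections A.3 to A.6 prove the theorems; A.5 can be read on its own. We use three published results.

- **(F1)** It is undecidable whether a probabilistic automaton over two letters, with rational data, accepts some word with probability greater than $1/2$ (Paz, 1971; Blondel and Canterini, 2003).
- **(F2)** It is undecidable whether a two-counter machine halts from zero counters (Minsky, 1967).
- **(F3)** For natural numbers in binary, deciding the sentence $\forall x_1\in\{A_1,B_1\}\,\exists y_1\in\{E_1,F_1\}\cdots\forall x_n\in\{A_n,B_n\}\,\exists y_n\in\{E_n,F_n\}:\sum_i(x_i+y_i)=T$ is PSPACE-complete (Fearnley and Jurdziński, 2015).

## A Proofs of Main Results

Except in A.5, $\gamma\in(1/2,1)$ is a fixed rational.

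### A.1 Common bounds on the three values

Let $V=\mathcal GQ$ with $Q_c\ge0$. A *maximiser* at $s$ is a pair $(a,b)$ that maximises $Q_r(s,a,b)$. The definition of $\mathcal G$ gives three facts.

- **(G1)** $V_r(s,\cdot)$ is nondecreasing, and $V_r(s,\beta)=V_r(s,V_c(s,\beta))$.
- **(G2)** If $V_r(s,b)=V_r(s,1)$, then $V(s,b)=V(s,1)$.
- **(G3)** If maximisers exist and all have $Q_c\ge\beta$, then $V_c(s,\beta)=\beta$. Otherwise, mixing in a maximiser would improve the reward.

With nonnegative costs, all iterates and all fixed points satisfy $Q_c\ge0$. For a fixed point, this follows from $\inf Q_c\ge\gamma\inf Q_c$.

If every state also has a zero-cost action, the iterates are well defined. Indeed, by induction $Q_k$ is continuous in $b$, and its convex hull at each state is compact and contains a point of cost zero. So $\mathcal GQ_k$ exists and is continuous.

**Definition 3.** A *base model* is a finite MDP with an initial state $u$, a cost $c\in[0,1-\gamma]$ and a gain $g\ge-(1-\gamma)$. Every state has an action of cost $0$ and a *full* action, of cost $1-\gamma$. Write $G_g$ for the discounted gain.

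A *plan* from $(s,x)$ is a policy whose discounted cost is exactly $x$ along every sequence of states, including sequences of probability zero.

A *certificate* is a function $F:\mathcal S\times\mathbb R\to\mathbb R$, concave and 1-Lipschitz in its second argument, such that for all $s,a$ and all $b\in\mathbb R$,

$$F(s,c(s,a)+\gamma b)\ \ge\ g(s,a)+\gamma\sum_{s'}P(s'|s,a)F(s',b). \tag{3}$$

Since $\gamma>1/2$, every $x\in[0,1]$ equals $(1-\gamma)\sum_t\gamma^td_t$ for some digits $d_t\in\{0,1\}$. So plans exist from every $(s,x)$ with $x\in[0,1]$. The remaining budget of a plan, $x_{t+1}=(x_t-c_t)/\gamma$, stays in $[0,1]$.

**Proposition 1 (Sandwich).** *Given a base model, one can compute in polynomial time an integer $L$ with the following properties. The BMDP with $R_c=c$ and $R_r=g+Lc+(1-\gamma)$ satisfies the promise of Theorem 1. For each $W\in\{W_{\mathcal T},W_{\mathcal U},W_\alpha\}$, each plan $\pi$ from $(u,1/2)$ and each certificate $F$,*

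$$\mathbb E^\pi_P[G_g]\ \le\ W-1-L/2\ \le\ F(u,1/2).$$

*Proof.* Let $\eta$ be the minimum of $1-\alpha$ and of the constants of Definition 2 over all $(s,a)$. Let $\Delta$ be the least positive value of $1-\gamma-c(s,a)$. Choose

$$L\ge1+2/\eta,\qquad L\Delta>(\max g-\min g)/(1-\gamma).$$

In the unconstrained MDP, at any finite or infinite horizon, the optimal values of two states differ by at most $(\max g-\min g)/(1-\gamma)$. The second condition therefore makes every optimal action full.

Define a monotone $\gamma$-contraction on bounded functions on $\mathcal S\times[0,1]$ by

$$\Psi U(s,\beta)=\sup\Big\{\mathbb E\Big[R_r(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s',b)\Big]:\ \mathbb E[c(s,a)+\gamma b]\le\beta\Big\},$$

where the supremum is over mixtures of pairs $(a,b)$. Let $U^*$ be its fixed point.

*Step 1: the iterates.* Put $V_k=\mathcal GQ_k$ and $m_k=1-\gamma^k$. We claim that $V_{c,k}(s,\beta)=\min(\beta,m_k)$, that $V_{r,k}=\Psi^k0$, and that $V_{r,k}(\cdot,1)$ is the unconstrained $k$-step value. This is clear for $k=0$. Assume it for $k$.

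Since $Q_{c,k+1}\le1$, the constraint is vacuous at $\beta=1$, which gives the third claim. A maximiser $(a,b)$ uses a full action and has $V_{r,k}(s',b)=V_{r,k}(s',1)$ at every successor. By (G2) its cost is $1-\gamma+\gamma m_k=m_{k+1}$. With (G3), this gives the first claim. By (G1), charging $b$ instead of $\min(b,m_k)$ does not change the optimal reward. Hence $V_{r,k+1}=\Psi V_{r,k}$.

It follows that $Q_k$ converges at rate $O(\gamma^k)$ to

$$Q_\infty(s,a,b)=\Big(R_r(s,a)+\gamma\sum_{s'}P(s'|s,a)U^*(s',b),\ \ c(s,a)+\gamma b\Big).$$

Moreover, $U^*$ is continuous, and $U^*(\cdot,1)$ is the unconstrained value. Since $R_r\ge0$, we have $0\le V_{r,k}\le U^*$.

*Step 2: existence and uniqueness.* Let $M(s)$ be the least $b$ with $U^*(s,b)=U^*(s,1)$. Every maximiser of $Q_\infty$ has cost at least $1-\gamma+\gamma\min M$. An optimal mixture in $\Psi U^*(s,M(s))$ consists of maximisers. Thus $\min M\ge1-\gamma+\gamma\min M$, so $M\equiv1$. By (G3), $\mathcal GQ_\infty(s,\beta)=(U^*(s,\beta),\beta)$, and $Q_\infty$ is a fixed point.

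Conversely, let $Q$ be a fixed point and $V=\mathcal GQ$. Again $Q_c\le1$, so $V_r(\cdot,1)$ solves the unconstrained Bellman equation. By (G2), each maximiser has cost $1-\gamma+\gamma\sum_{s'}P(s'|s,a)V_c(s',1)$. Taking the minimum over states gives $V_c(\cdot,1)\equiv1$. Then (G3) gives $V_c(s,\beta)=\beta$. So $V_r=\Psi V_r$ and $Q=Q_\infty$. In particular, $W_{\mathcal T}=U^*(u,1/2)$.

*Step 3: lower bounds.* A plan has $G_c\equiv1/2$, so it is feasible for $W_{\mathcal U}$ and $W_\alpha$. Its expected reward is $\mathbb E[G_g]+L/2+1$. For $W_{\mathcal T}$, iterate the inequality

$$U^*(s_t,x_t)\ge R_r(s_t,a_t)+\gamma\sum_{s'}P(s'|s_t,a_t)U^*(s',x_{t+1})$$

along the plan.

*Step 4: upper bound on $W_{\mathcal T}$.* Put $H(s,x)=F(s,x)+Lx+1$. It is concave, has slopes at least $L-1$, and satisfies (3) with $R_r$ in place of $g$. Jensen's inequality gives $\Psi H\le H$. Hence $U^*\le H$.

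*Step 5: upper bound on $W_{\mathcal U}$.* Fix a feasible policy $\pi$. For a history $h$ ending in $s$, let $b(h)\in[0,1]$ be its worst-case expected future cost. Since the adversary adapts,

$$b(h)=\sum_a\pi(a|h)\,[c(s,a)+\gamma\bar b_a],\qquad \bar b_a=\sup_{P'\in\mathcal U(P(\cdot|s,a))}\sum_{s'}P'(s')\,b(has').$$

Fix $a$, and let $\mathbb E$ average over $s'\sim P(\cdot|s,a)$. Let $m$ be the mean of $b(has')$, and $m^+$ its maximum on the support. Definition 2 gives $\bar b_a\ge m+\eta(m^+-m)$. Also $\mathbb E|b(has')-m|\le2(m^+-m)$. Therefore

$$\mathbb EH(s',b(has'))\ \le\ \mathbb EH(s',m)+2(m^+-m)\ \le\ \mathbb EH(s',\bar b_a).$$

The first inequality uses that $F$ is 1-Lipschitz, and the second uses $(L-1)\eta\ge2$. By concavity and (3),

$$H(s,b(h))\ge\sum_a\pi(a|h)\big[R_r(s,a)+\gamma\,\mathbb EH(s',b(has'))\big].$$

Iterating gives $\mathbb E^\pi_P[G_r]\le H(u,b(u))\le H(u,1/2)$.

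*Step 6: upper bound on $W_\alpha$.* Fix a feasible policy and put $X=G_c-1/2$. Let $x_0=1/2$ and $x_{t+1}=(x_t-c_t)/\gamma\in\mathbb R$, so that $\gamma^tx_t\to-X$ uniformly. Iterating (3) and using $F(s,x)\ge F(s,0)-|x|$ gives

$$\mathbb E[G_g]\le F(u,1/2)+\mathbb E|X|.$$

Let $q=\mathbb P(X>0)$. The density $\xi=1+\eta(\mathbf 1_{X>0}-q)$ is admissible in the definition of CVaR, so $(1-\eta q)\mathbb EX+\eta\mathbb EX_+\le0$. Hence $\mathbb EX\le0$ and $\eta\mathbb EX_+\le|\mathbb EX|$. It follows that $\mathbb E|X|=2\mathbb EX_+-\mathbb EX\le-L\,\mathbb EX$. Finally,

$$\mathbb E[G_r]=\mathbb E[G_g]+L\,\mathbb EX+L/2+1\le F(u,1/2)+L/2+1.\qquad\blacksquare$$

### A.2 Actions that read a budget

Let $f(x)=x(1-x)$. Fix an integer $K$ with $\rho:=\gamma^K<1/2$. Our base models are assembled from four components.

- **Spending states** $z_t$, for $t\in\{0,\frac12,1\}$. Each has a self-loop of cost $(1-\gamma)t$ and gain $0$.
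- **The action $\mathrm{stop}(y)$**, for $y\ge0$. It has cost $(1-\gamma)/2$ and gain $y$, and leads to $z_{1/2}$.
- **The action $\mathrm{zoom}(o,\mu)$**, for $o\in[0,1-\rho]$ and a distribution $\mu$. It starts a chain of $K$ steps through fresh intermediate states. Each step costs $(1-\gamma)o/(1-\rho)$. The first step gains $f(o)+\rho(1-\rho-o)$, and the others gain $0$. The last step leads to $z_0$ with probability $o$, to $z_1$ with probability $1-\rho-o$, and to a state drawn from $\mu$ with probability $\rho$.
- **Padding.** Every state, intermediate or not, receives two copies of one of its actions. The copies have costs $c'=0$ and $c'=1-\gamma$, and their gain is lowered by $|c-c'|$.

Padding makes the result a base model. From $(z_t,x)$ there is a plan of gain exactly $-|x-t|$. If $x\ge t$, it uses only the original loop and the full action. If $x\le t$, it uses only the original loop and the zero-cost action.

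A zoom turns the budget $o+\rho b$ into $b$. Let $b\in[0,1]$. Suppose that the continuation is worth $-b$ at $z_0$, $b-1$ at $z_1$, and $f(b)+e$ on average under $\mu$. Then the zoom is worth

$$f(o)+\rho\big[(1-\rho-2o)b+\rho f(b)+\rho e\big]=f(o+\rho b)+\rho^2e. \tag{4}$$

So a zoom preserves the parabola and multiplies any excess over it by $\rho^2$.

**Lemma 1.** *For each non-intermediate state $s$, let $F(s,\cdot)$ be concave and 1-Lipschitz on $[0,1]$, with $F(z_t,x)=-|x-t|$. Put $e=F-f$. Suppose that $F(s,1/2)\ge y$ for each $\mathrm{stop}(y)$ at $s$, and that*

$$e(s,o+\rho b)\ge\rho^2\sum_{s'}\mu(s')\,e(s',b)\qquad(b\in[0,1]) \tag{5}$$

*for each $\mathrm{zoom}(o,\mu)$ at $s$. Then $F$ extends to a certificate.*

*Proof.* Extend each function with slope $1$ to the left of $0$ and slope $-1$ to the right of $1$. At intermediate states, define $F$ backwards along the chain by equality in (3). All these functions are concave and 1-Lipschitz.

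For a zoom, (4) and (5) give (3) whenever the argument $x$ of the left side lies in $[o,o+\rho]$. As $x$ leaves that interval, the right side falls at rate $1$ and the left side at rate at most $1$. For a stop, the right side is $y-|x-1/2|\le F(s,x)$. For the loop at $z_t$, (3) is an equality. Padded actions inherit (3) by the Lipschitz property. $\blacksquare$

We will also use the following observation.

**(R)** Take disjoint open intervals $(l,r)\subset[0,1]$. On each, replace $f$ by a concave function that agrees with $f$ at $l$ and $r$ and has slopes in $[f'(r),f'(l)]$. The result is concave and 1-Lipschitz.

For finitely many intervals, this holds because the slopes remain nonincreasing. The countable case follows by a pointwise limit.

### A.3 Theorems 1 and 3

*Proof.* Take an automaton as in (F1), with transition matrices $A_0,A_1$ and initial distribution $\mu_0$. Let $\mathrm{acc}_q(w)$ be the probability of accepting the word $w$ from state $q$, and let $\mathrm{acc}(w)=\sum_q\mu_0(q)\,\mathrm{acc}_q(w)$.

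Write $\rho=D/N$ in lowest terms. Since $\gamma\in(1/2,1)$, we have $D\ge2$. Put $\delta=1/2-\rho$. The base model has the following states and actions.

- Each automaton state $q$ has the two *letter* actions $\mathrm{zoom}(0,A_0(q,\cdot))$ and $\mathrm{zoom}(1-\rho,A_1(q,\cdot))$.
- Each $q$ also has $\mathrm{stop}(\frac14+\delta^2)$ if it is accepting, and $\mathrm{stop}(\frac14-\delta^2)$ otherwise.
- The initial state $u$ has the *search* actions $\mathrm{zoom}(d/(2N),\mathbf 1_u)$ for $d=0,\dots,N-1$, and the *entry* action $\mathrm{zoom}(0,\mu_0)$.

Apply Proposition 1 and put $v=5/4+L/2$. We show that each of the three values exceeds $v$ if and only if $\mathrm{acc}(w)>1/2$ for some $w$.

Let $\varphi_0(y)=\rho y$ and $\varphi_1(y)=1-\rho+\rho y$. For $w=w_1\cdots w_n$, let $\varphi_w=\varphi_{w_1}\circ\dots\circ\varphi_{w_n}$.

**Case 1: $\mathrm{acc}(w)\le1/2$ for every $w$.** Let $J=(\rho,1-\rho)$. The sets $\varphi_0([0,1])$, $J$ and $\varphi_1([0,1])$ are disjoint, so the intervals $\varphi_w(J)$ are pairwise disjoint. For $x\in\varphi_w(J)=(l,r)$, define

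$$e(q,x)=\mathrm{acc}_q(w)\min(x-l,r-x)^2-(1-\mathrm{acc}_q(w))(x-l)(r-x).$$

Set $e(q,x)=0$ outside these intervals, and set $e(u,\cdot)=0$.

On $(l,r)$, the function $f+e(q,\cdot)$ is a convex combination of two functions: the minimum of the tangents to $f$ at $l$ and $r$, and the chord of $f$. By (R), $F=f+e$ is concave and 1-Lipschitz. We check the remaining conditions of Lemma 1.

- *Stops.* The empty word gives $e(q,1/2)=\delta^2$ if $q$ is accepting, and $-\delta^2$ otherwise.
- *Letters.* The map $\varphi_i$ sends $\varphi_w(J)$ onto $\varphi_{iw}(J)$ and scales lengths by $\rho$. It sends points outside all the intervals to points outside them. Since $\mathrm{acc}_q(iw)=\sum_{q'}A_i(q,q')\,\mathrm{acc}_{q'}(w)$, (5) holds with equality.
- *Search.* Both sides of (5) vanish.
- *Entry.* We have $\sum_q\mu_0(q)e(q,\cdot)\le0$, because $\mathrm{acc}(w)\le1/2$ and $\min(x-l,r-x)^2\le(x-l)(r-x)$.

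So $F$ extends to a certificate with $F(u,1/2)=1/4$, and $W\le v$.

**Case 2: $\mathrm{acc}(w)>1/2$ for some $w$.** We first show that search actions can turn the budget $1/2$ into any $x=j/(2D^n)\in(0,1)$ with $j$ an integer. For $n=0$, we have $x=1/2$. For $n\ge1$, choose $d\in\{0,\dots,N-1\}$ such that $N$ divides $dD^{n-1}+j$. This is possible because $D$ and $N$ are coprime. Then

$$\frac d{2N}+\rho x=\frac{(dD^{n-1}+j)/N}{2D^{n-1}}$$

lies in $(0,1)$ and is reachable by induction. Search action $d$ turns it into $x$. The reachable budgets are therefore dense in $(0,1)$.

Choose $y$ such that $\rho\varphi_w(y)$ is reachable and

$$|y-\tfrac12|<\min\{\gamma/2,\ (2\,\mathrm{acc}(w)-1)\delta^2\}.$$

The plan searches until its budget is $\rho\varphi_w(y)$. It then enters the automaton, plays the letters of $w$, and stops with budget $y$. In a spending state it follows the plan of A.2. After a transition of probability zero, it follows any plan for its remaining budget.

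Stopping is worth $\frac14\pm\delta^2-|y-\frac12|$, and $f(y)\le\frac14$. If the plan schedules $m$ zooms, (4) shows that its expected gain is at least

$$\tfrac14+\rho^{2m}\big[(2\,\mathrm{acc}(w)-1)\delta^2-|y-\tfrac12|\big]>\tfrac14.$$

Hence $W>v$. Both theorems follow from (F1). $\blacksquare$

### A.4 Theorem 2

*Proof.* Take the BMDP of A.3, and let $C=\max\{L,\ v,\ \max R_r/(1-\gamma)\}$. Add an absorbing state $\bot$ with zero signals, and the four states below. Where two successors are listed, each has probability $1/2$.

| State | Action | (Reward, cost) | Successors |
|---|---|---|---|
| $s_1$ | quit | $(0,0)$ | $\bot$ |
| $s_1$ | go | $(9C,1)$ | $\bot$ |
| $s_2$ | quit | $(-5C,0)$ | $\bot$ |
| $s_2$ | go | $(-\gamma v,\ 1-\gamma/2)$ | $u$ |
| $s_3$ | quit | $(-5C,0)$ | $\bot$ |
| $s_3$ | go | $(0,\ 1-\gamma/2)$ | $s_1,s_4$ |
| $s_4$ | quit | $(0,0)$ | $\bot$ |
| $s_4$ | go | $(-9\gamma^2C/4,\ 1)$ | $s_2,s_3$ |

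The iterates on the old states are unchanged. For $k\ge1$, $V_k(s_1,b)=(9Cb,b)$. Put

$$E_k=V_{r,k}(s_2,1)\le C,\qquad X_k=Q_{r,k}(s_4,\text{go},1).$$

By (G1), $X_k$ is the largest reward of *go* at $s_4$. Direct computation gives $X_1,X_2<0$, and

$$X_{k+2}=-\tfrac94\gamma^2C+\tfrac\gamma2\big(E_{k+1}+V_{r,k+1}(s_3,1)\big).$$

*Suppose $X_k\le0$.* Then $V_k(s_4,\cdot)=(0,0)$. So $Q_{k+1}(s_3,\text{go},1)=(9\gamma C/2,\,1)$, which is a feasible maximiser at budget $1$. Hence

$$X_{k+2}=\gamma E_{k+1}/2. \tag{6}$$

*Suppose $0<X_k\le C$.* Since *go* at $s_4$ costs at least $1$, we have $V_{r,k}(s_4,b)\le X_kb$, and (G3) gives $V_{c,k}(s_4,b)=b$. At $s_3$, the pair $(\text{go},b)$ then has cost $1-\gamma/2+\gamma b$ and reward at most $5C\gamma b$. Thus every budgeted action at $s_3$ satisfies $Q_r\le5C(Q_c-1+\gamma/2)$. This gives $V_{r,k+1}(s_3,1)\le5\gamma C/2$, and

$$X_{k+2}\le\gamma C/2-\gamma^2C<0. \tag{7}$$

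By induction, $X_k\le C$ for all $k$.

**Case 1 of A.3.** Let $x=V_{c,k}(u,b)$. By (G1) and Steps 1 and 4 of Proposition 1,

$$V_{r,k}(u,b)\le f(x)+Lx+1\le v+L(x-\tfrac12).$$

So every budgeted action at $s_2$ satisfies $Q_r\le L(Q_c-1)$, and $E_k\le0$ for all $k\ge1$. By (6), $X_k\le0$ for all $k$. The greedy values at $s_1$, $s_3$ and $s_4$ are therefore eventually constant.

At $s_2$, the maximisers of $Q_{k+1}$ have cost $1-\gamma/2+\gamma m_k$, which exceeds $1$ for large $k$. Then $V_{c,k+1}(s_2,\beta)=\beta$. By (G1), $V_{r,k+1}(s_2,\cdot)$ is unchanged if $(\text{go},b)$ is charged $1-\gamma/2+\gamma b$. It is thus a fixed nonexpansive function of $V_{r,k}(u,\cdot)$, and converges uniformly.

Hence $Q_k$ converges uniformly. The same descriptions of the greedy values apply to the limit, so $\mathcal G(\lim Q_k)=\lim\mathcal GQ_k$. The limit is a fixed point.

**Case 2 of A.3.** The pair $(\text{go},1/2)$ is feasible at $(s_2,1)$. So $E_{k+1}\ge\gamma(V_{r,k}(u,1/2)-v)>0$ for large $k$. By (6) and (7), for large $k$ we have $X_{k+2}>0$ if and only if $X_k\le0$. Therefore $Q_{c,k}(s_3,\text{go},1)$ takes each of the values $1$ and $1+\gamma/2$ infinitely often.

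Suppose that a fixed point exists. It vanishes at $\bot$ and equals $Q_\infty$ on the old states, so its quantity $E$ lies in $(0,C]$. If $X\le0$, then (6) gives $X>0$. If $X>0$, then $V_r(s_3,1)\le\gamma(9C+X)/2$. This gives $X\le\gamma C/2+\gamma^2X/4$, so $X\le C$, and (7) gives $X<0$. Both alternatives are contradictory.

An algorithm distinguishing the two cases of the theorem would therefore contradict (F1). $\blacksquare$

### A.5 Theorem 4 and Corollary 1

*Proof of Theorem 4.* Here $\gamma\in(0,1)$. Take a two-counter machine with first instruction $\ell_0$. An instruction halts, or increments a counter and jumps to $\ell'$, or tests a counter. A test jumps to $\ell'$ if the counter is zero, and otherwise decrements it and jumps to $\ell''$.

*Step 1: the model.* Let $B=2/(\gamma^2\eta)$. Choose distinct primes $p_1,p_2\ge B$ and a prime $p_3\ge B\max(p_1,p_2)$. Let $\bot$ be absorbing. All signals are zero unless stated.

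For a rational $d\ge B$, the *link* $\langle d,s\rangle$ is a state with one action. It leads to $s$ with probability $1/(\gamma^2d)$ under $P_1$ and $1/(\gamma^2d^2)$ under $P_2$, and otherwise to $\bot$. A *move* is an action that leads, under both kernels, to a uniformly random link from a given set.

For each $I\subseteq\{1,2,3\}$ there is a *checker* state $\chi_I$. It has the move $\{\langle p_i,\chi_I\rangle\}$ for each $i\in I$. It also has the action *cash*, with reward $2$ and cost $1$, leading to $\bot$.

Each instruction is a state. Instructions and checkers have an action *quit*, leading to $\bot$. In addition:

- Every non-halting instruction has the *timeout* move $\{\langle p_3,\chi_{\{1,2\}}\rangle\}$.
- An increment of counter $i$ has the move $\{\langle p_3/p_i,\ell'\rangle\}$.
- A test of counter $i$ has the two moves
$$\{\langle p_3,\ell'\rangle,\ \langle p_3,\chi_{\{1,2,3\}\setminus\{i\}}\rangle\}\quad\text{and}\quad\{\langle p_3p_i,\ell''\rangle,\ \langle p_3p_i,\chi_{\{1,2,3\}}\rangle\}.$$

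The initial state $u$ has a single move, to two special links. The first leads back to $u$ with probability $p_3^{-2}$ under $P_1$ and $p_3^{-1}$ under $P_2$. The second leads to $\ell_0$ with probability $\theta=(2-\gamma^2p_3^{-3})/(\gamma^2p_3)$ under $P_1$ and $\theta/p_3$ under $P_2$. Both otherwise lead to $\bot$.

Every link avoids $\bot$ with probability in $(0,\eta]$ under both kernels. So the kernels have the same support and differ by at most $\eta$.

*Step 2: the price recursion.* For $\lambda>0$, define from the initial state $s$

$$Y(s,\lambda)=\sup_\pi\big(\mathbb E^\pi_{P_1}[G_r]-\lambda\,\mathbb E^\pi_{P_2}[G_c]\big)\in[0,2].$$

Continuation policies can be chosen separately at each successor. Hence

$$Y(s,\lambda)=\max_a\Big[R_r-\lambda R_c+\gamma\sum_{s'}P_1(s'|s,a)\,Y\Big(s',\lambda\frac{P_2(s'|s,a)}{P_1(s'|s,a)}\Big)\Big],$$

where the sum is over the common support. Since $Y$ is bounded, acting greedily in this equation attains the supremum.

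Put $Z(s,\lambda)=\lambda Y(s,\lambda)$. At an instruction or a checker, $Z$ is the maximum of the following terms, over the available actions:

- $0$ for *quit*;
- $1-(\lambda-1)^2$ for *cash*;
- the average of $Z(s',\lambda/d)$ over the links $\langle d,s'\rangle$, for a move.

With $\omega=\gamma^2p_3^{-3}/2$, we also have

$$Z(u,\lambda)=\omega Z(u,p_3\lambda)+(1-\omega)Z(\ell_0,\lambda/p_3). \tag{8}$$

The finite-horizon values obey the same recursions, starting from zero, and converge pointwise. By induction on the horizon, $Z\le1$ at $u$, at instructions and at checkers.

*Step 3: the simulation.* Call $(s,\lambda)$ *tight* if $Z(s,\lambda)=1$. At an instruction or a checker, this holds exactly when *cash* is available and $\lambda=1$, or when some move leads only to tight pairs. No pair with $\lambda<1/2$ is tight, because $Z\le2\lambda$. Every move from these states divides $\lambda$ by at least $B>2$. So every tight pair leads, in finitely many moves, to *cash* at $\lambda=1$.

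In particular, $(\chi_I,\lambda)$ is tight if and only if $\lambda$ is a product of nonnegative powers of the $p_i$ with $i\in I$.

Let $n_1,n_2,n\ge0$ be integers. We claim that $(\ell,\,p_1^{n_1}p_2^{n_2}p_3^n)$ is tight if and only if $n\ge1$ and the first $n$ configurations of the run from $(\ell,n_1,n_2)$ are non-halting.

For $n=0$, every move makes the exponent of $p_3$ negative, and no later move raises it. So the pair is not tight. A halting instruction is never tight either.

Now let $n\ge1$ and let $\ell$ be non-halting. The timeout leads to a tight pair exactly when $n=1$. A move that takes the wrong side of a test leads to a checker that is not tight. The correct move has a tight checker, if it has one, and leads to the next configuration with exponent $n-1$. The claim follows by induction on $n$.

Put $\lambda_0=p_3^2$. Unrolling (8) gives

$$Z(u,\lambda_0)=(1-\omega)\sum_{n\ge1}\omega^{n-1}Z(\ell_0,p_3^n).$$

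So $Y(u,\lambda_0)=1/\lambda_0$ if the machine never halts, and $Y(u,\lambda_0)<1/\lambda_0$ otherwise.

*Step 4: from prices to budgets.* We claim that the machine never halts if and only if some policy satisfies

$$\mathbb E^\pi_{P_1}[G_r]\ge2/\lambda_0,\qquad\mathbb E^\pi_{P_2}[G_c]\le1/\lambda_0^2. \tag{9}$$

Such a policy gives $Y(u,\lambda_0)\ge1/\lambda_0$. Conversely, let $\pi$ attain $Y(u,\lambda_0)=1/\lambda_0$. The line $\lambda\mapsto\mathbb E^\pi_{P_1}[G_r]-\lambda\mathbb E^\pi_{P_2}[G_c]$ lies below $1/\lambda$ on $(0,\infty)$ and touches it at $\lambda_0$. It is therefore the tangent there, which gives equality in (9).

*Step 5: making $P_1$ and $P_2$ the worst cases.* At each link, let the probability of avoiding $\bot$ range over the interval between its two values. Let $\Phi(u)=3$, $\Phi(\bot)=0$, and $\Phi=-3$ elsewhere. Define new signals

$$R'_r(s,a)=R_r(s,a)+\Phi(s)-\gamma\sum_{s'}P_1(s'|s,a)\Phi(s'),$$

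$$R'_c(s,a)=R_c(s,a)+\Phi(s)-\gamma\sum_{s'}P_2(s'|s,a)\Phi(s').$$

Fix any policy and any history ending in $s$. The added terms telescope. So the expected future $R'_r$-return under $P_1$ and the expected future $R'_c$-return under $P_2$ both lie in $\Phi(s)+[0,2]$. Both are zero at $\bot$, positive at $u$, and negative at instructions and checkers.

Within the intervals, $P_1$ gives the least mass to $u$ and the most mass to instructions and checkers. It therefore minimises the expected continuation reward after every history. The kernel $P_2$ does the opposite, so it maximises the expected continuation cost.

Summing these one-step inequalities over time shows that no adaptive adversary gives a lower reward than $P_1$ or a higher cost than $P_2$. In every case of the theorem, the worst-case reward is thus $\mathbb E^\pi_{P_1}[G_r]+3$ and the worst-case cost is $\mathbb E^\pi_{P_2}[G_c]+3$. Problem (2) with $v=3+2/\lambda_0$ and $\beta=3+1/\lambda_0^2$ is exactly (9), which is undecidable by (F2). $\blacksquare$

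*Proof of Corollary 1.* Take the model of Step 1. Let *cash* lead to a new state *yes*. Let every other action lead to a new state *no* with probability $1-\gamma$, and otherwise follow its kernel. One of these two states is reached almost surely.

Under $P_1$, let *yes* lead to the target and *no* to a trap. Under $P_2$, exchange their roles. The probabilities of reaching the target are then $\mathbb E^\pi_{P_1}[G_r]/2$ and $1-\mathbb E^\pi_{P_2}[G_c]$.

With $v_1=1/\lambda_0$ and $v_2=1-1/\lambda_0^2$, the first question is (9). Under the prior proportional to $(2,\lambda_0)$, the best probability is $(\lambda_0+Y(u,\lambda_0))/(2+\lambda_0)$, and it is attained. By Step 3, it reaches $(\lambda_0+1/\lambda_0)/(2+\lambda_0)$ if and only if the machine never halts. $\blacksquare$

### A.6 Theorem 5

*Proof.* Take an instance of (F3). For $1\le i\le n$, let $a_i(\sigma,\tau)$ be the value of $x_i+y_i$ when the universal and existential choices are $\sigma,\tau\in\{0,1\}$. Add a round $0$ with $a_0\equiv-T$. A register starts at $0$, and round $i$ subtracts $a_i$ from it. The existential player wins if it ends at $0$.

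Let $\Sigma$ be the sum of all numbers in the instance, and put $\delta_i=\rho^{n+1-i}/(4\Sigma+4)$. The base model has states $(i,\sigma)$ for $0\le i\le n+1$, with $u=(0,0)$. For $i\le n$ and each $\tau$, the state $(i,\sigma)$ has the action

$$\mathrm{zoom}\Big(\tfrac{1-\rho}2+\delta_ia_i(\sigma,\tau),\ \text{uniform on }\{(i+1,0),(i+1,1)\}\Big).$$

This action turns the budget $\frac12+\delta_ij$ into $\frac12+\delta_{i+1}(j-a_i(\sigma,\tau))$, so the budget stores the register. All offsets lie in $[0,1-\rho]$, and all reachable register values give budgets in $[\frac14,\frac34]$. The states $(n+1,\sigma)$ have the action $\mathrm{stop}(\frac14)$.

If the sentence is true, a winning strategy gives a plan that only ever stops at budget $1/2$. By (4), its gain is $1/4$.

If the sentence is false, define

$$e((i,\sigma),x)=-2^{i-n-1}\sum_j\Big(\tfrac{\delta_i^2}4-\big(x-\tfrac12-\delta_ij\big)^2\Big)_+.$$

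The sum is over the register values $j$ that are reachable at round $i$ and losing at $(i,\sigma)$. The terms are nonzero on disjoint open intervals. On each of them, $f+e$ is a convex combination of $f$ and its chord, so (R) applies.

From a losing value, each $\tau$ leads to a value that is losing for at least one of the two next states. This gives (5) inside the intervals. Outside them, (5) holds because $e\le0$. The stop condition holds because $j=0$ is winning at the end. Lemma 1 now yields a certificate with

$$F(u,1/2)=\tfrac14-2^{-n-3}\delta_0^2.$$

By Proposition 1, each of the three values is at least $5/4+L/2$ if the sentence is true, and at most $5/4+L/2-2^{-n-3}\delta_0^2$ if it is false. The BMDP and $\varepsilon=2^{-n-5}\delta_0^2$ have polynomial size, and an $\varepsilon$-approximation separates the two cases. $\blacksquare$
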